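# Arm-by-Arm Transfer Is Nearly Optimal: A Decoupling Theorem for Sequential Bandit Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sequence of $K$-armed bandit tasks in which each arm evolves within its own, completely arbitrary, class of reward sequences. We ask how much is lost when the arms learn and transfer separately. When pulls may carry posted costs, the loss is at most a factor $O(\log K)$, whatever the classes and the horizon. Within this factor, the minimax regret equals the value of a relaxation into $K$ single-arm problems, and a policy that coordinates the arms only through a price attains it. The same holds for every regret guarantee that is additive over arms. Costs cannot be dropped in this generality, but they can when the classes are defined by similarity between tasks. In that case we determine the minimax regret, up to logarithmic factors, for all task lengths and all arm-dependent and task-dependent similarity parameters.

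## I. INTRODUCTION

An agent that faces related bandit tasks one after another can reuse what it has already observed. How much it should reuse depends on the arm. In a recommender system, one item may have a stable appeal, a second may drift, and a third may be seasonal. Rahul and Katewa [1] therefore give each arm $k$ its own bound $\epsilon_k$ on the change between consecutive tasks. Their algorithm Tr-UCB decides separately for each arm how many samples to carry over. They leave lower bounds and varying similarity parameters open.

Behind these questions lies a more basic one: is it right to treat the arms separately at all? The arms compete for the same pulls, and an optimal policy may explore one arm according to what it knows about all the others. In this paper we show that such coordination is worth at most a logarithmic factor, for every model of how an individual arm changes.

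**Related Work.** Transfer under a known discrepancy bound is studied for task sequences in [1], [2] and for one target task in [3]–[5]. For non-stationary bandits, minimax rates have been obtained one model at a time: switches [6], total variation [7], slow drift [8] and smooth drift [9]. Levy, Touitou and Rosenberg [10] allow different groups of arms to have different change budgets. Slivkins [11] treats general similarity spaces, with lower bounds for worst-case context arrivals. Our lower bound for similarity models holds for each given task sequence.

The classical decoupling theorem is due to Gittins [12]. It concerns Bayesian arms that are frozen when not pulled. For arms that keep changing, Whittle [13] proposed a relaxation into single-arm problems linked by a price, and we borrow this idea. His index policy is asymptotically optimal under a stability condition when a fixed fraction of the arms is pulled [14]. Related policies earn a constant fraction of the optimal reward for special Markov arms [15]. Neither guarantee controls a sublinear regret. Corralling [16] combines learners, but it needs stability and adds regret of order $\sqrt T$. We know of no earlier decoupling theorem for minimax regret over arbitrary arm classes.

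Our single-arm problem is related to apple tasting [17] and lenient regret [18]. The proofs use the threshold argument for prophet inequalities [19], random concentrators [20] and ball growing [21]. A fixed-point argument in a similar spirit to ours appears in [22].

**Main Contributions.**

1. For arbitrary arm classes with posted costs, we prove that the minimax regret is determined by single-arm problems up to a factor $2\lceil\log_2K\rceil+18$ and an additive constant (Theorem 1).
2. We give a policy, Market, that combines single-arm learners through a price. With suitable learners it matches, within the same factor, every achievable guarantee that is additive over arms. This includes guarantees that depend on unknown parameters.
3. For arbitrary similarity bounds and task lengths, we give an explicit formula for the minimax regret up to logarithmic factors, with or without costs (Theorem 2). This answers, in the minimax sense, both questions of [1] mentioned above.

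**Notations:** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The indicator of $E$ is $\mathbb 1\{E\}$, and $\asymp$ means equality up to universal constant factors.

## II. PRELIMINARIES AND PROBLEM STATEMENT

There are $K\ge2$ arms and $J$ tasks. Task $j$ lasts $n_j$ rounds, and the rounds are numbered consecutively from $1$ to $T=\sum_jn_j$. The *profile* of arm $k$ is its sequence $\nu_k=(\nu_k(t))_{t\in[T]}$ of reward distributions, with means $\mu_k(t)$. Profiles are fixed before play, and rewards are drawn independently.

Rewards lie in a finite subset of $[0,1]$ containing $0$ and $1$. No bound depends on the size of this set. When only the means are constrained, finiteness is no restriction, since a reward $y$ can be replaced by a Bernoulli($y$) draw.

**Assumption 1.** For each $k$, the profile $\nu_k$ belongs to a known nonempty set $F_k$.

Nothing else is assumed about $F_k$. It may encode drift, switches, periodicity, or early rewards that predict much later ones. The following special case is the one studied in transfer learning.

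**Assumption 2.** For each $k$ there is a known pseudometric $d_k$ on $[J]$. The class $F_k$ consists of all profiles whose mean is a constant $\mu_k^j$ during task $j$, with $|\mu_k^i-\mu_k^j|\le d_k(i,j)$ for all $i,j$.

Adjacent similarity [1] is $d_k(i,j)=\epsilon_k|i-j|$. Varying parameters $\epsilon_k^l$ give $d_k(i,j)=\sum_{l=i}^{j-1}\epsilon_k^l$ for $i<j$. Universal similarity [2] is $d_k(i,j)=\epsilon$ for $i\ne j$.

**Costs and regret.** Let $\mathcal G=\{0,1/T,\dots,1\}$. At the start of round $t$, an adversary posts a cost $c_k(t)\in\mathcal G$ for each arm. The adversary may randomize and may use the profiles and all past actions and rewards. An arm with cost $1$ is unavailable.

The agent sees the costs and chooses $I_t$. It either pulls an available arm and observes the reward, or idles. Idling is action $0$, with $\mu_0=c_0=0$. The regret is

$$
\mathbb E\sum_{t=1}^T\Big[\max_{0\le k\le K}\big(\mu_k(t)-c_k(t)\big)-\big(\mu_{I_t}(t)-c_{I_t}(t)\big)\Big].\tag{1}
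$$

Let $R$ be its minimax value over all profiles and adversaries. Let $R_0\le R$ be the minimax value when all costs are zero. In that case idling is useless, and (1) is the pseudo-regret of [1].

**The single-arm problem.** A *learner* is a policy for the same game with one arm. It sees a cost $p(t)$ and decides whether to pull. Its *record* consists of the costs, decisions and rewards it has seen. Given a deterministic *tolerance* $\theta\in[0,\infty)^T$, its *$\theta$-regret* is

$$
\mathbb E\sum_{t=1}^T\Big[\big(\mu(t)-p(t)-\theta_t\big)_+-\mathbb 1\{\text{pull at }t\}\big(\mu(t)-p(t)\big)\Big].\tag{2}
$$

The learner thus competes with an oracle that pays an extra $\theta_t$ for a pull. Let $\rho_k(\theta)$ be the minimax $\theta$-regret over $F_k$, and define the *decoupled value*

$$
W=\inf_{\theta}\Big\{\sum_{t=1}^T\theta_t+\sum_{k=1}^K\rho_k(\theta)\Big\}.\tag{3}
$$

Each $\rho_k$ depends on one class only. Our goal is to compare $R$ with $W$.

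## III. ALGORITHMS AND REGRET ANALYSIS

We first combine single-arm learners into a $K$-armed policy. We then show that this construction is nearly optimal, and finally evaluate it under Assumption 2.

### A. Combining single-arm learners (Market)

Market adds a common surcharge to all costs, chosen so that the learners demand at most one pull in expectation. Each learner sees only its own rewards and the cost quoted to it.

**Algorithm 1 (Market).** *Require:* learners $A_1,\dots,A_K$. In each round $t$:

1. For $x\in\mathcal G$, let $q_k(x)$ be the probability that $A_k$, given its record, would pull at cost $\min\{1,c_k(t)+x\}$. Put $Q(x)=\sum_kq_k(x)$, so that $Q(1)=0$.
2. If $Q(0)\le1$, set $\lambda=0$ and $\alpha=1$. Otherwise let $\lambda$ be the largest $x$ with $Q(x)>1$, and choose $\alpha\in[0,1]$ with $\alpha Q(\lambda)+(1-\alpha)Q(\lambda+1/T)=1$.
3. Pull arm $k$ with probability $\alpha q_k(\lambda)+(1-\alpha)q_k(\lambda+1/T)$. Idle with the remaining probability.
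4. For each $k$, consider the experiment in which $x_k$ equals $\lambda$ with probability $\alpha$ and $\lambda+1/T$ otherwise, and a Bernoulli($q_k(x_k)$) decision follows. Draw $x_k$ from its conditional law given that the decision equals $\mathbb 1\{I_t=k\}$.
5. Append to the record of $A_k$ the cost $p_k=\min\{1,c_k(t)+x_k\}$, the decision $\mathbb 1\{I_t=k\}$, and the reward if $I_t=k$.

**Lemma 1.** *Suppose each $A_k$ has $\theta$-regret at most $b_k(\nu_k)$ against every adversary. Then the regret of Market is at most $1+\sum_t\theta_t+\sum_kb_k(\nu_k)$.*

*Proof.* See Appendix A. ∎

### B. Near-optimality for arbitrary classes

Our main result is a converse to Lemma 1.

**Theorem 1.** *Let Assumption 1 hold, and put $C=2\lceil\log_2K\rceil+18$.*

*(a) Let $g_k:F_k\to\mathbb R$. Suppose some policy has regret at most $\sum_kg_k(\nu_k)$ for all profiles and adversaries. Then there are a tolerance $\theta$, learners $A_k$ and real numbers $a_k$ with*

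$$\sum_t\theta_t+\sum_ka_k\le3$$

*such that $A_k$ has $\theta$-regret at most $Cg_k(\nu_k)+a_k$ for every $\nu_k\in F_k$ and every adversary. With these learners, Market has regret at most $C\sum_kg_k(\nu_k)+4$.*

*(b) The minimax regret satisfies*

$$R-1\le W\le CR+3.\tag{4}$$

*Proof.* See Appendix B. ∎

The difficulty is that (1) charges only the largest missed opportunity in a round, whereas the single-arm regrets charge all of them. A central policy can arrange to be uncertain about all arms in the same rounds. Hence a learner that simply runs that policy, simulating the other arms, could lose a factor $K$.

We avoid this loss by running many copies of the policy and letting $O(\log K)$ of them share each simulated arm, according to an expanding graph. Expansion lets us charge the uncertainty of every arm to some copy without overcharging any.

**Remark 1.** The factor $C$ does not depend on $T$, $J$ or the classes. There is no additive $\sqrt T$ term, so (4) is informative even when the regret is logarithmic. It also turns single-arm lower bounds into $K$-armed lower bounds.

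**Remark 2.** Part (a) covers unknown parameters. One may take $F_k$ to contain every profile and let $g_k$ depend on the true drift or the true number of changes of arm $k$. If the resulting guarantee is achievable at all, it is achievable arm by arm within the factor $C$.

### C. Explicit regret under task similarity

Let Assumption 2 hold. For $S\subseteq[J]$, let $N_k(S,\eta)$ be the least number of sets of $d_k$-diameter at most $\eta$ that cover $S$. Define

$$
\Lambda(\eta)=\min_{S\subseteq[J]}\Big\{\eta\sum_{j\notin S}n_j+\frac1\eta\sum_{k=1}^KN_k(S,\eta)\Big\},\qquad \Lambda=\sup_{0<\eta\le1}\Lambda(\eta).\tag{5}
$$

The learners extend the minimum of two confidence bounds in Tr-UCB to all accuracies. Put $H=\lceil\log_2T\rceil$, $\eta_i=2^{-i}$ and $\ell=3\log(2KT)$. For $0\le i\le H$, let $S_i$ attain $\Lambda(\eta_i)$. For each arm, partition $S_i$ into $N_k(S_i,\eta_i)$ groups of diameter at most $\eta_i$.

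If the current task lies in $S_i$, let $m_{ki}$ be the number of earlier pulls of arm $k$ in its group, and let $\hat\mu_{ki}$ be their average reward. Identifying a set of tasks with its set of rounds, define

$$
U_k(t)=\min\Big\{1,\ \min_{i:\,t\in S_i,\ m_{ki}>0}\Big(\hat\mu_{ki}+\eta_i+\sqrt{\ell/m_{ki}}\Big)\Big\},\qquad
\theta_t=8\max\big(\{\eta_H\}\cup\{\eta_i:t\notin S_i\}\big).\tag{6}
$$

Learner $A_k$ pulls exactly when its cost is below $U_k(t)-\theta_t$.

**Theorem 2.** *Under Assumption 2, there are universal constants $c_1,c_2>0$ such that*

$$
\frac{c_1\Lambda}{\log^7(2T)}\ \le\ R_0\ \le\ R\ \le\ W+1\ \le\ c_2\,\Lambda\log^2(2KT).
$$

*Market with the learners (6) attains the upper bound.*

*Proof.* See Appendix C. ∎

**Benefit of Transfer.** Formula (5) describes the choice available at accuracy $\eta$. The agent can give up on a task and pay $\eta$ per round. Alternatively, it can learn each arm at a cost of $1/\eta$. Without transfer, that cost is paid once per task. With transfer, it is paid once per group of tasks that are similar *for that arm*. By Theorem 2, no other use of past data improves the worst-case regret by more than logarithmic factors.

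## IV. EXAMPLES

**Adjacent similarity.** Let $n_j=n$ and $d_k(i,j)=\epsilon_k|i-j|$. Any $S$ either omits or contains at least half the tasks. In the second case, $N_k(S,\eta)\asymp1+J\min\{1,\epsilon_k/\eta\}$. Hence $\Lambda\asymp T\min\{1,\eta_*\}$, where $\eta_*$ solves

$$T\eta_*^2=K+J\sum_k\min\{1,\epsilon_k/\eta_*\}.$$

For a common $\epsilon$ and $n\ge K$, this gives

$$\Lambda\asymp\min\big\{J\sqrt{Kn},\ \sqrt{KT}+T(K\epsilon/n)^{1/3}\big\}.$$

The first term is the minimax rate without transfer. For many tasks, transfer improves on it when $\epsilon\ll\sqrt{K/n}$.

**Costs are needed in Theorem 1.** Let $T=3s$. A profile in class $F$ is indexed by $s$ unknown bits. In rounds $2i-1$ and $2i$, its reward is $1/4$ if bit $i$ is zero, and is uniform on $\{0,1/2\}$ otherwise. In round $2s+i$, its reward equals bit $i$. Class $F'$ has a single profile, with reward $1$ in the first $2s$ rounds and $1/2$ afterwards.

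Two arms from $F$ have $R_0=0$, since all bits can be read without regret. Two arms from $F'$ also have $R_0=0$. With one arm of each kind and uniform bits, the agent either pays $3/4$ to read a bit or later loses $1/4$ in expectation. So $R_0\ge T/12$.

Any formula of the form (3), with nonnegative and nonincreasing $\rho_k$, satisfies $W(F,F')\le W(F,F)+W(F',F')$. No such formula can therefore describe $R_0$ for all classes.

## V. CONCLUSIONS

With posted costs, a bandit problem whose arms evolve in separate classes reduces to single-arm problems at a loss of $O(\log K)$. Under task similarity, costs change the minimax regret only by logarithmic factors, and that regret is given by the covering formula (5). We have not determined whether the factor $\log K$ is necessary, and the logarithms in Theorem 2 are not optimized. It is also open which other classes satisfy $R_0\approx R$, and whether guarantees that are not additive over arms can be decoupled.

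## APPENDIX

### A. Proof of Lemma 1

Given the past and the current costs, the pair $(x_k,\mathbb 1\{I_t=k\})$ has the law of the experiment in step 4. So $A_k$ plays a valid single-arm game, against an adversary that simulates the rest of Market.

Fix a round. Since $p_k\le c_k+\lambda+1/T$,

$$\max_{0\le k\le K}(\mu_k-c_k)\le\lambda+\frac1T+\theta_t+\sum_{k=1}^K(\mu_k-p_k-\theta_t)_+.$$

If $I_t=k\ge1$, then $p_k<1$, so $p_k\ge c_k+\lambda$. Market idles only when $\lambda=0$. Hence

$$\mu_{I_t}-c_{I_t}\ge\lambda+\sum_{k=1}^K\mathbb 1\{I_t=k\}(\mu_k-p_k).$$

Subtract, sum over $t$ and take expectations. ∎

### B. Proof of Theorem 1

Put $r=\lceil\log_2K\rceil+5$, so that $C=2r+8$. We need two elementary lemmas.

**Lemma 2.** *Let $X_1,\dots,X_K$ be independent and bounded, and let $\Psi=\mathbb E\max_k(X_k)_+$. If $u\ge2\Psi$, then $\sum_k\mathbb E(X_k-u)_+\le2\Psi$.*

*Proof.* By Markov's inequality, all the variables are at most $u$ with probability at least $1/2$. By independence,

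$$\Psi\ge\sum_k\mathbb E\big[(X_k-u)_+\mathbb 1\{X_l\le u\ \forall l\ne k\}\big]\ge\tfrac12\sum_k\mathbb E(X_k-u)_+.\qquad∎$$

**Lemma 3.** *Let $M$ be a multiple of $r$. There are $K$ partitions of $[M]$ into blocks of size $r$ with the following property. For every $S\subseteq[M]$ with $|S|\le M/2$, the blocks contained in $S$, taken from all $K$ partitions, have distinct representatives.*

*Proof.* Generate the partitions from independent uniform permutations. For a fixed set of size $s$, any $s$ specified blocks all lie in it with probability at most $(s/M)^{rs}$. So the probability that some set of some size $1\le s\le M/2$ contains $s$ blocks is at most

$$\sum_{s\le M/2}\binom Ms\binom{KM/r}{s}\Big(\frac sM\Big)^{rs}\le\sum_{s\ge1}\Big(\frac{e^2K}{r\,2^{r-2}}\Big)^s\le\sum_{s\ge1}\Big(\frac{e^2}{40}\Big)^s<1.$$

Choose partitions for which this does not happen. Then any nonempty family of blocks inside $S$ has fewer members than its union has elements, and Hall's theorem applies. ∎

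Let $\pi$ be the policy assumed in part (a). Until Step 6, each $F_k$ is finite.

**Step 1: single-arm games.** A pure opponent $z$ for arm $k$ consists of a profile $\nu\in F_k$ and a deterministic rule mapping records to the next cost. The set $Z_k$ of pure opponents is finite, as is the set of deterministic learners. A randomized adversary is a mixture of such rules.

Let the payoff be the $\theta$-regret minus $Cg_k(\nu)$. For a distribution $D_k$ on $Z_k$, let $V_k(D_k,\theta)$ be the least expected payoff of a learner. By the minimax theorem, some randomized learner has payoff at most

$$a_k(\theta):=\max_{D_k}V_k(D_k,\theta)$$

against every opponent. By Kuhn's theorem, this learner can be described by pull probabilities that depend only on its record and the current cost. It remains to find $\theta$ with $\sum_t\theta_t+\sum_ka_k(\theta)\le3$.

**Step 2: a network of copies.** Fix distributions $D=(D_1,\dots,D_K)$ of full support, and put $\Gamma=\sum_k\mathbb E_{D_k}g_k(\nu)$. Independently of $D$, fix a multiple $M$ of $r$ with $M\ge8KT(Kr)^{2T}$, and fix the partitions of Lemma 3.

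Each $i\in[M]$ is a *player* running its own copy of $\pi$. Each block $e$ of the $k$-th partition is a *source* of type $k$, with an independent opponent $z_e\sim D_k$. Source $e$ serves as arm $k$ for its $r$ players and keeps a single-arm record. Round $t$ proceeds as follows.

1. The rule in $z_e$ posts a cost $p_e$. Let $\bar\mu_e$ be the posterior mean of $\mu_e(t)$ under $D_k$, given the record of $e$, including $p_e$.
2. With a fresh uniform variable $\zeta_e\in[0,1]$, put
$$\tilde\mu_e=\min\{1,\lceil T\bar\mu_e+\zeta_e\rceil/T\},\qquad c_e=\max\{p_e,\tilde\mu_e\}.$$
Then $\bar\mu_e\le\tilde\mu_e\le\bar\mu_e+2/T$, and the law of $\tilde\mu_e$ is continuous in $\bar\mu_e$.
3. Each player sees the costs $c_e$ of its $K$ sources and acts according to $\pi$.
4. Source $e$ is recorded as pulled if some player pulls it, or if $p_e<\tilde\mu_e-2/T$. We call the latter case a *forced* pull. In both cases $p_e<1$. One reward is then drawn, entered in the record, and given to the players that pulled $e$.

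Let $\mathcal H_t$ be generated by all costs, rounded values and decisions through round $t$, together with the rewards observed before round $t$. As a function of $(z_e)$, the likelihood of this history is a product of one factor per source, and each factor involves only that source's record. So, given $\mathcal H_t$, the variables

$$X_e=\mu_e(t)-c_e$$

are independent, with means $\bar\mu_e-c_e\le0$.

**Step 3: regret of the players.** Given $\mathcal H_t$, the expected regret of player $i$ in round $t$ is $\Psi_i(t)+O_i(t)$. Here

$$\Psi_i(t)=\mathbb E\Big[\max_{e\ni i}(X_e)_+\,\Big|\,\mathcal H_t\Big],$$

and $O_i(t)$ equals $c_e-\bar\mu_e$ if $i$ pulls $e$, and $0$ if $i$ idles. Both terms are nonnegative.

Conditionally on the profiles of its sources, player $i$ faces a valid adversary, namely one that simulates the rest of the network. The assumption on $\pi$ gives

$$\sum_t\mathbb E[\Psi_i(t)+O_i(t)]\le\Gamma.\tag{7}$$

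Define the deterministic quantities

$$u_t=\frac8M\sum_i\mathbb E\Psi_i(t),\qquad\theta_t(D)=u_t+\frac2T.$$

Then $\theta(D)\in[0,10]^T$, and by (7),

$$\sum_t\theta_t(D)\le8\Gamma+2.\tag{8}$$

Call player $i$ *calm* in round $t$ if $2\Psi_i(t)\le u_t$. By Markov's inequality, the expected fraction of players that are not calm is at most $1/4$.

Realize all randomness by independent seeds at the vertices of the player–source incidence graph. By induction on $t$, the variable $\Psi_i(t)$ depends only on seeds within distance $2t$ of $i$. It is therefore independent of $\Psi_{i'}(t)$ for all but at most $(Kr)^{2T}$ players $i'$. The fraction of players that are not calm thus has variance at most $(Kr)^{2T}/(4M)$. By Chebyshev's inequality,

$$\Pr\{\text{more than }M/2\text{ players are not calm in round }t\}\le\frac{4(Kr)^{2T}}M\le\frac1{2KT}.\tag{9}$$

**Step 4: regret of the sources.** Write $\theta=\theta(D)$ and $E_e=\mathbb E[(X_e-u_t)_+\mid\mathcal H_t]$. We claim that, given $\mathcal H_t$, the expected $\theta$-regret of source $e$ in round $t$ is at most

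$$E_e+\mathbb 1\{\text{a player pulls }e\}(c_e-\bar\mu_e).\tag{10}$$

If there is no forced pull, then $c_e-2/T\le p_e\le c_e$, and (10) follows directly from (2). If there is a forced pull, then $p_e<\bar\mu_e$ and $c_e\le\bar\mu_e+2/T$, so

$$(\mu_e(t)-p_e-\theta_t)_+\le(X_e-u_t)_++(\bar\mu_e-p_e).$$

The pull earns $\bar\mu_e-p_e$ in conditional expectation, which cancels the last term. This proves the claim.

The second terms in (10) sum to at most $\sum_iO_i(t)$. For the first terms, suppose that at most $M/2$ players are not calm.

- Charge each source that has a calm player to one such player. By Lemma 2, a calm player $i$ is charged at most $2\Psi_i(t)$ in total.
- By Lemma 3, the remaining sources can be charged to distinct players of their own, none of whom is calm. Each such charge satisfies $E_e\le\Psi_i(t)$.

Hence $\sum_eE_e\le2\sum_i\Psi_i(t)$. On the event in (9), we use instead $\sum_eE_e\le KM/r$. By (7) and (9), the expected $\theta$-regrets of all sources sum to at most $2M\Gamma+M/(2r)$.

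From the viewpoint of one source of type $k$, the rest of the network is a randomized learner. It sees the posted costs, and it sees a reward only when the source is pulled. The expected $\theta$-regret of that source is therefore at least $V_k(D_k,\theta)+C\,\mathbb E_{D_k}g_k$. There are $M/r$ sources of each type, so

$$\sum_kV_k(D_k,\theta)+C\Gamma\le2r\Gamma+\tfrac12.$$

Adding (8) and using $C=2r+8$, we obtain

$$\sum_t\theta_t(D)+\sum_kV_k(D_k,\theta(D))\le\tfrac52.\tag{11}$$

**Step 5: a fixed point.** The map $D\mapsto\theta(D)$ is continuous on distributions of full support. Indeed, the network has finitely many outcomes, and the set of feasible records does not depend on $D$. Posterior means are continuous in $D$, and hence so are the rounding probabilities and the probabilities of all outcomes.

Choose $\kappa>0$ with $\kappa\sum_k\log|Z_k|\le1/2$. For $\theta\in[0,10]^T$, let $D_k(\theta)$ maximize $V_k(\cdot,\theta)$ plus $\kappa$ times the Shannon entropy.

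The function $V_k$ is jointly continuous, and it is concave and Lipschitz in $D_k$. Entropy is strictly concave and has infinite inward slope at the boundary of the simplex. So the maximizer is unique, has full support, and is continuous in $\theta$. It also satisfies

$$a_k(\theta)\le V_k(D_k(\theta),\theta)+\kappa\log|Z_k|.$$

By Brouwer's theorem, there is $\theta^*\in[0,10]^T$ with $\theta^*=\theta(D(\theta^*))$. At this point, (11) gives $\sum_t\theta^*_t+\sum_ka_k(\theta^*)\le3$, as required.

**Step 6: arbitrary classes.** Fix $\nu_k^0\in F_k$ for each $k$. For finite subclasses containing these profiles, consider all tuples $(\theta,(A_k),(a_k))$ with $\theta\in[0,10]^T$ that satisfy part (a) on those subclasses. Here learners are viewed as points of a finite-dimensional simplex.

This set is nonempty by Step 5, and it is closed. It is also bounded: the adversary that always posts cost $1$ forces $a_k\ge-Cg_k(\nu_k^0)$, while $\sum_ka_k\le3$. These compact sets have the finite intersection property, so they have a common point. Together with Lemma 1, this proves (a).

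For (b), Lemma 1 gives $R\le W+1$. For any $R'>R$, part (a) with $g_k\equiv R'/K$ gives $W\le CR'+3$. Let $R'$ decrease to $R$. ∎

### C. Proof of Theorem 2

We view $d_k$ as a pseudometric on rounds, with distance zero within a task. The inequalities $R_0\le R\le W+1$ have already been shown.

**Upper bound.** Apply the Azuma–Hoeffding inequality, with a union bound over $i$, groups and sample counts. For each arm, with probability at least $1-1/(KT)$, every estimate in (6) satisfies

$$|\hat\mu_{ki}-\mu_k(t)|\le\eta_i+\sqrt{\ell/m_{ki}}.$$

The failure events contribute at most $1$ to $\sum_k\rho_k(\theta)$.

Outside the failure event, $y:=U_k(t)-\mu_k(t)$ lies in $[0,1]$. A round without a pull contributes $0$ to (2). A round with a pull at cost $p$ contributes $\max\{-\theta_t,\,p-\mu_k(t)\}\le y-\theta_t$.

Suppose $y>\theta_t$, and choose $i$ with $4\eta_i<y\le8\eta_i$. By the definition of $\theta_t$, we have $i<H$ and $t\in S_i$. Moreover $m_{ki}<\ell/\eta_i^2$, since otherwise $y\le4\eta_i$. Each group therefore has at most $2\ell/\eta_i^2$ such pulls, each contributing at most $8\eta_i$. Since $T\eta_H\le1$,

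$$W\le9+\sum_{i=0}^H\Big(8\eta_i\sum_{j\notin S_i}n_j+\frac{16\ell}{\eta_i}\sum_kN_k(S_i,\eta_i)\Big)\le9+16\ell(H+1)\Lambda.$$

As $\Lambda\ge\Lambda(1)\ge1$, the upper bound follows. Lemma 1 gives the same bound for Market.

**Lower bound.** All costs are now zero. Fix $\eta\in(0,1]$, and put $L=\lfloor\log_2T\rfloor+1$ and $\varrho=\eta/(4L)$. For a set of rounds $S$ and $t\in S$, define

$$\beta_k^S(t,x)=\big|\{t'\in S:d_k(t,t')\le x\}\big|,\qquad\omega^S(t,x)=\sum_k\frac1{\beta_k^S(t,x)}\in[K/T,K],$$

$$\Phi(S)=\sum_{t\in S}\min\{1,\omega^S(t,\varrho)/\eta^2\}.$$

**Step 1: some $S$ has large $\Phi(S)$.** Let $P_0=[T]$ and $P_{i+1}=\{t\in P_i:\omega^{P_i}(t,\varrho)<\eta^2\}$. These sets are unions of tasks, and

$$\Phi(P_i)=|P_i\setminus P_{i+1}|+\eta^{-2}\sum_{t\in P_{i+1}}\omega^{P_i}(t,\varrho).\tag{12}$$

For arm $k$, take a maximal subset of $P_L$ with pairwise distances greater than $\eta/2$. It has at least $N_k(P_L,\eta)$ points. For each such point $x$, the numbers $f_i=\beta_k^{P_i}(x,(L-i)\varrho)$ satisfy $f_0\le T<2^L$ and $f_L\ge1$. Hence $f_{i+1}\ge f_i/2$ for some $i<L$.

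Each of the rounds $t$ counted by $f_{i+1}$ has $\beta_k^{P_i}(t,\varrho)\le f_i$. So the terms $1/\beta_k^{P_i}(t,\varrho)$ over these rounds sum to at least $1/2$. These rounds lie within $\eta/4$ of $x$, so different points $x$ use disjoint rounds. Therefore

$$\sum_kN_k(P_L,\eta)\le2\sum_{i<L}\sum_{t\in P_{i+1}}\omega^{P_i}(t,\varrho).$$

Using $P_L$ in (5) and applying (12) gives $\Lambda(\eta)\le2\eta\sum_{i<L}\Phi(P_i)$. Fix a set $S$ with

$$\Phi(S)\ge\frac{\Lambda(\eta)}{2L\eta},\tag{13}$$

and drop the superscript $S$ from now on.

**Step 2: a stable radius.** Put $\sigma=\varrho/(L+1)$. For each $t\in S$, the function $\omega(t,\cdot)$ is nonincreasing and takes values in $[K/T,K]$. So some $q\in[L]$ has $\omega(t,(q+1)\sigma)\ge\omega(t,q\sigma)/2$. Also, $\omega(t,q\sigma)\in(v/2,v]$ for some $v\in\{K2^{-i}:0\le i<L\}$, and then $v\ge\omega(t,\varrho)$.

There are $L^2$ pairs $(q,v)$. Hence there are one pair and a set $S'\subseteq S$ such that

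$$v/4\le\omega(t,(q+1)\sigma)\le\omega(t,q\sigma)\le v\quad\text{for all }t\in S',\tag{14}$$

$$|S'|\min\{1,v/\eta^2\}\ge\Phi(S)/L^2.\tag{15}$$

**Step 3: separated cells.** Put $b=\sigma/(4L)$. For each arm, we partition the rounds into cells of diameter at most $\sigma/2$. We color the cells with $L$ colors so that cells of one color are more than $b$ apart.

To build one color, declare all uncolored rounds available and pick one of them. Among the available rounds, consider the balls around it of radius $0,b,2b,\dots$. Take the first radius $ib$ for which the next ball is at most twice as large; then $i<L$. Make this ball a cell, make the next ball unavailable, and repeat. Each color takes at least half the uncolored rounds, so $L$ colors suffice.

Keep only the cells that meet $S'$. For a cell $B$ of arm $k$, define

$$B^+=\{t:d_k(t,B)<b/2\},\qquad\beta_B=\max_{t\in B^+\cap S}\beta_k(t,q\sigma),\qquad p_B=\frac1{2v\beta_B},\qquad w_B=p_B|B\cap S'|.$$

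The sets $B^+$ of one arm and one color are disjoint, and each has diameter at most $\sigma$. So $|B\cap S'|\le\beta_B$, and for $t\in B^+\cap S$,

$$\beta_k(t,q\sigma)\le\beta_B\le\beta_k(t,(q+1)\sigma).$$

It follows that $w_B\le1/v$. By (14), for every $t\in S'$ and every color,

$$\sum_{B\text{ of that color}:\ t\in B^+}p_B\le\frac12,\qquad\sum_{B\ni t}p_B\ge\frac18,\tag{16}$$

where both sums run over all arms, and the second runs over all colors. In particular, $p_B\le1/2$ and $\sum_Bw_B\ge|S'|/8$.

Let $k_0$ be the arm whose cells have the least total weight $w_B$. Among the cells of the other arms, choose the color of greatest total weight, and call those cells *active*. Then

$$\sum_{B\text{ active}}w_B\ge\frac{|S'|}{16L}.\tag{17}$$

**Step 4: the hard instance.** Put $h=b/4$. Draw independent $\xi_B\sim\text{Bernoulli}(p_B)$ for the active cells. Rewards are Bernoulli, with $\mu_{k_0}\equiv1/2$ and, for $k\ne k_0$,

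$$\mu_k(t)=\frac12-h+\sum_{B\text{ active for }k}\xi_B\big(2h-d_k(t,B)\big)_+.$$

The summands have disjoint supports, so their sum is a maximum of 1-Lipschitz functions. Assumption 2 therefore holds, and all means lie in $[3/8,5/8]$.

Fix any policy and an active cell $B$ of arm $k$. Let $N_B$ count the pulls of $k$ during $B^+$. Call $t\in B\cap S'$ *clear* if no other active cell $B'$ with $\xi_{B'}=1$ has $t\in B'^+$. Let $Y_B$ count the clear rounds in which $k$ is not pulled.

If $\xi_B=0$, each round counted by $N_B$ has regret at least $h$. If $\xi_B=1$, the same is true of each round counted by $Y_B$. Over all cells, a round is counted at most once in each way. Writing $\mathbb E_0,\mathbb E_1$ for expectations given $\xi_B=0,1$, the expected regret is at least

$$\frac h2\sum_{B\text{ active}}\big[(1-p_B)\,\mathbb E_0N_B+p_B\,\mathbb E_1Y_B\big].\tag{18}$$

Let $a=|B\cap S'|$. By (16), the expected number of clear rounds is at least $a/2$, so $\mathbb E_0Y_B\ge a/2-\mathbb E_0N_B$.

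Compare the joint laws of the history and the other variables $\xi_{B'}$, given $\xi_B=0$ and given $\xi_B=1$. Each pull counted by $N_B$ contributes at most $(2h)^2/(15/64)<18h^2$ to the Kullback–Leibler divergence, and other pulls contribute nothing. By the chain rule and Pinsker's inequality [23], the total variation distance is at most $3h\sqrt{\mathbb E_0N_B}$.

Consequently, if $\mathbb E_0N_B\le\min\{a/8,(24h)^{-2}\}$, then $\mathbb E_1Y_B\ge a/2-a/8-a/8=a/4$. In every case, the bracket in (18) is at least

$$\min\Big\{\frac a{16},\frac1{1152h^2},\frac{w_B}4\Big\}\ge\frac{\min\{w_B,h^{-2}\}}{1152}\ge\frac{w_B\min\{1,v/\eta^2\}}{1152},$$

where we used $w_B\le1/v$ and $h\le\eta$.

Combine this with (13), (15), (17) and (18), and use $h=\eta/(64L^2(L+1))$. For a universal $c>0$, we get $R_0\ge c\,\Lambda(\eta)/L^7$. Taking the supremum over $\eta$ completes the proof. ∎

## REFERENCES

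[1] N. R. Rahul and V. Katewa, "Exploiting adjacent similarity in multi-armed bandit tasks via transfer of reward samples," arXiv:2409.19975, 2024.

[2] N. R. Rahul and V. Katewa, "Transfer in sequential multi-armed bandits via reward samples," *European Control Conference*, 2024.

[3] W. C. Cheung and L. Lyu, "Leveraging (biased) information: Multi-armed bandits with offline data," *ICML*, 2024.

[4] A. Prevost, T. Mathieu and O.-A. Maillard, "Asymptotically optimal problem-dependent bandit policies for transfer learning," arXiv:2509.19098, 2025.

[5] A. Prevost, T. Mathieu, W. Radji and O.-A. Maillard, "Transfer learning in bandits from unknown adaptive policies: Problem-dependent lower and upper bounds," arXiv:2610.21582, 2026.

[6] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," *ALT*, 2011.

[7] O. Besbes, Y. Gur and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," *NeurIPS*, 2014.

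[8] R. Krishnamurthy and A. Gopalan, "On slowly-varying non-stationary bandits," arXiv:2110.12916, 2021.

[9] J. Suk, "Adaptive smooth non-stationary bandits," arXiv:2407.08654, 2024.

[10] O. Levy, N. Touitou and A. Rosenberg, "Nonstationary multi-armed bandits with heterogeneous arm classes," arXiv:2611.37460, 2026.

[11] A. Slivkins, "Contextual bandits with similarity information," *JMLR*, vol. 15, 2014.

[12] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. B*, vol. 41, 1979.

[13] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[14] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, 1990.

[15] S. Guha, K. Munagala and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, 2010.

[16] A. Agarwal, H. Luo, B. Neyshabur and R. E. Schapire, "Corralling a band of bandit algorithms," *COLT*, 2017.

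[17] D. P. Helmbold, N. Littlestone and P. M. Long, "Apple tasting," *Inform. and Comput.*, vol. 161, 2000.

[18] N. Merlis and S. Mannor, "Lenient regret for multi-armed bandits," *AAAI*, 2021.

[19] E. Samuel-Cahn, "Comparison of threshold stop rules and maximum for independent nonnegative random variables," *Ann. Probab.*, vol. 12, 1984.

[20] M. S. Pinsker, "On the complexity of a concentrator," *7th International Teletraffic Congress*, 1973.

[21] N. Linial and M. Saks, "Low diameter graph decompositions," *Combinatorica*, vol. 13, 1993.

[22] J. Correa and A. Cristi, "A constant factor prophet inequality for online combinatorial auctions," *STOC*, 2023.

[23] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
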